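# On the Irreducible Error of Offline Model-Based Optimization: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline model-based optimization (MBO) is commonly evaluated by deleting the best designs from a dataset and asking a method to improve on the rest. We determine how much of the deleted score range can be recovered from unlimited data when the objective is smooth and strongly concave. With condition number $\kappa$, dimension $d$ and $N$ candidates, the minimax recoverable fraction is
$$\Theta\big(\min\{1,\ \kappa^{-1/4}+\ln(2N)/d\}\big).$$
In high dimension it is $(2+o(1))\kappa^{-1/4}$ for large $\kappa$. When the curvature constants and the optimal score are known, we give its exact high-dimensional limit for every $\kappa$. The impossibility results allow the method to see every score outside the deleted region. A parameter-free method that sees only the ranking attains the same leading constant. Finally, the hard objectives are those whose optimum is *close* to the data, relative to the diameter of the deleted region.

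## 1 Introduction

Offline MBO proposes new designs from a fixed collection of evaluated ones. To test extrapolation, benchmarks withhold the highest-scoring designs and report the best score in a batch of candidates (Trabucco et al., 2022). Lyu et al. (2026), for example, train on the worst 60% of the designs of the Branin function. This protocol leaves a hole around the optimum that further sampling never fills.

Many methods address the hole through the training objective, using conservative regression (Trabucco et al., 2021) or ranking (Tan et al., 2025). Lyu et al. bound the probability of ranking a near-optimal design below a suboptimal one. They conclude that ranking is preferable to regression, and that distance between near-optimal designs and the data is an intrinsic obstacle. Qian et al. (2026) later give sufficient conditions based on accuracy along the optimizer's trajectory.

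However, upper bounds and sufficient conditions cannot show that an error is unavoidable. The closest impossibility results concern optimization from samples (Balkanski and Singer, 2017; Balkanski et al., 2022). They show that polynomially many samples can be insufficient, even for strongly convex minimization. They do not determine the error that survives unlimited sampling.

This error depends on the landscape. A general objective can hide a peak anywhere in the hole, whereas a quadratic is determined by its values outside. Smooth strongly concave objectives lie in between. For them, a gradient step recovers a $1/\kappa$ fraction of the missing score. The centroid of the hole recovers $1/(d+1)$, by the Minkowski–Radon inequality (see Grünbaum, 1963). To our knowledge, the optimal fraction was not known. We make three contributions.

- We construct objectives that coincide outside the hole but have different optima. They give the exact high-dimensional minimax value, which is at most $2\kappa^{-1/4}$.
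- We show that rankings alone guarantee the fraction $2/(\kappa^{1/4}+20)$ in every dimension.
- We determine, up to universal constants, the joint dependence on the condition number, the dimension, the number of candidates, and the separation between the optimum and the data.

Several of our tools are established. We use the interpolation inequality and conjugation technique of Taylor et al. (2017). Drori and Taylor (2022) use related constructions for oracle lower bounds. Choosing the center of the possible solutions is a principle of optimal recovery (Micchelli and Rivlin, 1977), and also appears in geometric descent (Bubeck et al., 2015). The tangent-plane model is due to Kelley (1960), and our volume argument is that of pure adaptive search (Patel et al., 1989). Bu et al. (2023) study the analogous unlimited-data error in pricing with censored demand.

## 2 Preliminary

**Problem setting:** The objective $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly concave and has an $L$-Lipschitz gradient, with $\kappa=L/\mu>1$. Its maximizer is $x^*$. We shift scores so that the deletion cutoff is $0$, and assume $\Delta:=f(x^*)>0$. The *hidden region* and the *data region* are
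$$K=\{x:f(x)>0\},\qquad \mathcal M=\mathbb R^d\setminus K .$$
The set $K$ is open, bounded and convex. We write $\mathcal F^d(\mu,L,\Delta)$ for this class of objectives, and $\mathcal F^d_\kappa$ for the union of these classes with $L/\mu=\kappa$. All norms are Euclidean.

We use the following inequality (Taylor et al., 2017, Theorem 4, rearranged). For all $x,p$,
$$f(p)\le f(x)+\langle\nabla f(x),p-x\rangle-\frac\mu2\|p-x\|^2-\frac{\|\nabla f(x)-\nabla f(p)-\mu(p-x)\|^2}{2(L-\mu)}.\tag{1}$$

**Offline methods:** A method is a possibly randomized rule that receives $\mathcal M$ and the restriction of $f$ to $\mathcal M$. It can simulate any surrogate training or data reshaping on a dataset sampled from $\mathcal M$. Since $\mathcal M$ is the closure of its interior, it also knows $\nabla f$ on $\partial K$. A method is *rank-only* if its output depends only on $\mathcal M$ and the ordering that $f$ induces there.

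**Optimization:** The method returns candidates $x_1,\dots,x_N$. Its *gain* is the recovered fraction $\max\{0,f(x_1),\dots,f(x_N)\}/\Delta$. The minimax gain of a class $\mathcal C$ is
$$V_N(\mathcal C)=\sup_{\text{methods}}\ \inf_{f\in\mathcal C}\ \mathbb E[\text{gain}],$$
and $1-V_N(\mathcal C)$ is the irreducible relative error.

## 3 Theoretical Results

We first identify the exact limit on all methods. We then show that rankings attain its leading term, and finally treat finite dimension and geometric separation. Section 4 defines the methods, and Appendix A contains all proofs.

### 3.1 Irreducible Error of Offline MBO

**Definition 1.** Let $q=1/\kappa$ and
$$\Lambda(T,\beta)=\frac{(T+\beta)^2}{1-q}-T^2=\frac{qT^2+2\beta T+\beta^2}{1-q}.$$
For $s,R,\beta>0$, put $t=\sqrt{s^2+R^2}$ and $T=t+sR/\beta$. Define
$$W(s,R,\beta)=\frac{2sR-qs^2-R^2}{\Lambda(T,\beta)},\qquad V^\star(\kappa)=1-\sup_{s,R,\beta>0}W(s,R,\beta).$$

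Since $\Lambda(T,\beta)>2sR$, we always have $W<1$. Taking $s=R$ gives $W>0$. If $s<R$, exchanging $s$ and $R$ increases $W$, so the supremum may be restricted to $s\ge R$.

The next lemma hides an optimum at any of many locations without changing an observable score.

**Lemma 1.** *Let $s\ge R>0$ and $\beta>0$, and take $t,T,W$ as in Definition 1. Set $\Delta=\Lambda(T,\beta)$ and $\mu=2(1-q)$. Let $E\subset\mathbb R^d$ be a finite nonempty set of unit vectors with nonnegative coordinates, and let $m(c)=\max_{e\in E}\|c-Re\|$. Define*
$$A_0(c)=m(c)^2+2\beta\big(m(c)-T\big),\qquad A_e(c)=\max\{A_0(c),\|c-Re\|^2\},$$
$$f_i(x)=\Delta+\min_{c\in\mathbb R^d}\big\{A_i(c)-(1-q)\|x-c\|^2\big\},\qquad i\in\{0\}\cup E .$$
*Then the following hold for every $e\in E$.*

*(a) $f_e\in\mathcal F^d(\mu,\kappa\mu,\Delta)$, and its maximizer is $Re$.*

*(b) The hidden region of $f_e$ is $K=\{f_0>0\}$, and $f_e=f_0$ outside $K$.*

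*(c) $K$ contains the ball of radius $\beta$ around $Re$.*

*(d) If $w$ has nonnegative coordinates and $\langle w,e\rangle=1$, then for all $x$,*
$$f_e(x)\le(1-W)\Delta+qs^2(\|w\|^2-1)+2\beta t(\|w\|-1)+(1-q)\big(2s\langle x,w\rangle-\|x\|^2\big).$$

No family with the same $\mu$, $L$ and $\Delta$ forces a larger error than these families do in high dimension.

**Theorem 1.** *Fix $0<\mu<L$ and $\Delta>0$, and let $\kappa=L/\mu$.*

*(i) In every dimension, a deterministic method with one candidate has gain at least $V^\star(\kappa)$ on all of $\mathcal F^d(\mu,L,\Delta)$.*

*(ii) If $d\to\infty$ and $\ln N=o(d)$, then $V_N(\mathcal F^d(\mu,L,\Delta))\to V^\star(\kappa)$.*

*(iii) $V^\star(\kappa)\le2\kappa^{-1/4}$.*

**Remark 1.** The limit matters at moderate condition numbers. For $\kappa=100$ we have $W(3,1,1/3)>0.501$. Thus, in high dimension, no method can guarantee half of the missing score. Subexponentially many candidates are asymptotically no better than one.

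The construction also gives a lower bound for the ranking error of Lyu et al. (2026). For a design distribution $P$ and a surrogate $h$, this error is $\mathcal E^{\rm rank}_\varepsilon(h)=\Pr\{h(X)\le h(X')\}$. Here $X$ and $X'$ are independent draws from $P$, conditioned on $f\ge\Delta-\varepsilon$ and $f<\Delta-\varepsilon$, respectively.

**Corollary 1.** *Let $0\le\varepsilon<(1-V^\star(\kappa))\Delta$ and $\pi\in(0,1)$. There are $d$ objectives in $\mathcal F^d(\mu,L,\Delta)$ with a common hidden region $K$, and a distribution $P$ with $P(K)=\pi$, such that every rule for learning $h$ from $f|_{\mathcal M}$ and $P$ satisfies*
$$\mathbb E\,\mathcal E^{\rm rank}_\varepsilon(h)\ge\frac\pi2\Big(1-\frac1d\Big)$$
*for at least one of them.*

This is the error of ordering the deleted designs at random. For $\varepsilon\ge(1-V^\star(\kappa))\Delta$, in contrast, Theorem 1(i) always finds an $\varepsilon$-near-optimal design.

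### 3.2 Ranking Matches Regression

The method in Theorem 1 uses exact scores and knows $\mu$, $L$ and $\Delta$. None of this information is needed for the leading term.

**Theorem 2.** *There is a deterministic, parameter-free, rank-only method whose single candidate $\hat x$ satisfies*
$$\frac{f(\hat x)}{\Delta}\ge\frac{2}{\kappa^{1/4}+20}$$
*for all $d$, all $\kappa>1$ and all $f\in\mathcal F^d_\kappa$.*

**Remark 2.** Theorems 1 and 2 give
$$\frac2{\kappa^{1/4}+20}\le V^\star(\kappa)\le\frac2{\kappa^{1/4}} .$$
The best dimension-free guarantee on $\mathcal F^d_\kappa$ lies in the same interval, with or without numerical scores. Neither a different loss nor a reshaping of the data can improve the exponent $1/4$ or the constant $2$.

### 3.3 Dimension, Candidates and Geometric Separation

**Definition 2.** The relative separation of $f$ is
$$\operatorname{sep}(f)=\frac{\operatorname{dist}(x^*,\mathcal M)}{\operatorname{diam}K}\in(0,1/2].$$
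Let $\mathcal F^d_{\kappa,\eta}=\{f\in\mathcal F^d_\kappa:\operatorname{sep}(f)\ge\eta\}$, and put
$$\psi(\eta)=\min\Big\{1,\ \max\Big\{\kappa^{-1/4},\ \eta,\ \frac{\ln(2N)}d\Big\}\Big\}.$$

Up to a constant, a finite dataset suffices to attain $\psi$, and its labels can be ignored.

**Assumption 1.** A known compact set $\mathcal X$ contains $\overline K$. The observed designs form a closed set $S\subseteq\mathcal M$. Every point of $\mathcal X\setminus K$ is within a known distance $\xi$ of $S$, where $0\le\xi\le\operatorname{diam}(K)/(4\kappa)$.

**Lemma 2.** *Let $f\in\mathcal F^d_\kappa$. Under Assumption 1, a method that uses only $\mathcal X$, $S$ and $\xi$ has expected gain at least $\psi(\operatorname{sep}(f))/27$.*

**Theorem 3.** *For all $\kappa>1$, $d\ge1$, $N\ge1$ and $\eta\in[0,1/2]$,*
$$\frac{\psi(\eta)}{27}\le V_N(\mathcal F^d_{\kappa,\eta})\le300\,\psi(\eta).$$

**Remark 3.** Taking $\eta=0$ gives the rate in the abstract. The dependence on $\eta$ shows that an optimum deep inside the hole always permits a constant gain. Small gains are forced only when the optimum is close to the data. This is consistent with an upper bound that grows with distance, such as that of Lyu et al. It shows that, for concave objectives under this protocol, distance does not characterize the difficulty.

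## 4 Centering Methods

**Motivation.** Let $K$ have inradius $r$ and diameter $D$. Three mechanisms produce gain.

1. If $K$ is thick, concavity gives gain of order $r/D$ at its deepest point.
2. If $K$ is thin, $f$ must be steep on its boundary. Smoothness then gives gain of order $\Delta/(Lr^2)$.
3. If $K$ is long, strong concavity gives gain of order $\mu D^2/\Delta$ at the midpoint of a diameter.

These quantities satisfy
$$\Big(\frac rD\Big)^2\cdot\frac{\Delta}{Lr^2}\cdot\frac{\mu D^2}{\Delta}=\frac1\kappa ,$$
so one of them is at least $\kappa^{-1/4}$. The hard instances balance all three.

**Informed centering (Theorem 1).** Let $Z$ be the set of maximizers of those objectives in $\mathcal F^d(\mu,L,\Delta)$ that agree with $f$ on $\mathcal M$. Return the center of the smallest ball containing $Z$.

**Rank-only centering (Theorem 2).** Form the tangent-plane model
$$U(z)=\min_{p\in\partial K}\langle\nabla f(p),z-p\rangle ,$$
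and return
$$\hat x=\arg\min_{x}\ \max_{z\in\overline K}\ U(z)\,\|z-x\|.\tag{2}$$
The ranking determines $U$ up to a positive factor, and this factor does not affect $\hat x$.

**Label-free centering (Lemma 2).** Let $\hat K=\{x\in\mathcal X:\operatorname{dist}(x,S)>\xi\}$. Let $a\in\mathcal X$ be a point farthest from $S$, and let $b$ be the midpoint of a farthest pair in the closure of $\hat K$. Draw $u_1,\dots,u_N$ independently and uniformly from $\hat K$. Return $x_l=(a+b+u_l)/3$ for $l=1,\dots,N$.

## 5 Discussion and Future Work

**Samples and computation.** The impossibility results hold for every sample size, but the matching guarantees need dense data. Theorems 1(i) and 2 use the whole data region. If $\mathcal X$ is a ball of radius $\operatorname{diam}K$, Assumption 1 can be met with $(1+8\kappa)^d$ designs. We do not claim polynomial sample complexity or running time.

**Benchmark design.** Deleting the best designs reveals where they were. In our model, Lemma 2 attains the minimax order from the locations of the retained designs alone. This suggests including a label-free baseline in low-dimensional experiments that use the deletion protocol.

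**Exact values.** When only $\kappa$ is known, we determine the high-dimensional minimax gain within a factor $1+20\kappa^{-1/4}$. Whether it equals $V^\star(\kappa)$ remains open.

## 6 Conclusion

We determined the error that remains in offline MBO of smooth strongly concave objectives after all designs below a cutoff have been observed. In high dimension, the recoverable fraction of the missing score is $(2+o(1))\kappa^{-1/4}$. Rankings suffice to attain it, and no offline method can guarantee more.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We use $\beta(T-t)=sR$ throughout.

**Step 1: Curvature and maximizer.** The function $m$ is convex and 1-Lipschitz, and $m(c)^2-\|c\|^2$ is a maximum of affine functions. Hence each $A_i-\|\cdot\|^2$ is convex, and $\Phi_i=A_i-(1-q)\|\cdot\|^2$ is $2q$-strongly convex. The minimum defining $f_i$ is therefore attained, and
$$-f_i(x)=-\Delta+\frac\mu2\|x\|^2+\Phi_i^*(-\mu x).$$
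The convex conjugate $\Phi_i^*$ has a $1/(2q)$-Lipschitz gradient. Thus $f_i$ is $\mu$-strongly concave, with gradient Lipschitz constant $\mu+\mu^2/(2q)=\kappa\mu$.

Since $A_e(c)\ge\|c-Re\|^2$, we have $f_e(Re)\ge\Delta$. Inner products within $E$ are nonnegative, so $m(Re)\le\sqrt2R\le t$ and
$$A_0(Re)\le2R^2-2sR\le0 .$$
Choosing $c=Re$ now gives $f_e(x)\le\Delta-(1-q)\|x-Re\|^2$. This proves (a).

**Step 2: Agreement on the data region.** Clearly $f_e\ge f_0$. Suppose $f_0(x)\le0$. Let $c$ attain the minimum defining $f_0(x)$, and write $m=m(c)$. First-order optimality gives $2(1-q)(c-x)\in\partial A_0(c)$. Every such subgradient has norm at most $2(m+\beta)$, so
$$f_0(x)\ge\Delta+m^2+2\beta(m-T)-\frac{(m+\beta)^2}{1-q}=\frac q{1-q}\big[(T+\beta)^2-(m+\beta)^2\big].$$
It follows that $m\ge T$. Then $A_0(c)\ge m^2\ge\|c-Re\|^2$, so $A_e(c)=A_0(c)$ and $f_e(x)\le f_0(x)$. This proves (b).

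**Step 3: Interior balls.** If $\|x-Re\|\le\beta$, then $\|x-c\|\le m(c)+\beta$ for all $c$. Hence $f_0(x)\ge\Delta-2\beta T-\beta^2>0$, proving (c).

**Step 4: Scores inside the hole.** Take $c=sw$. Since $\|w\|\ge1$ and $w$ has nonnegative inner product with every vector in $E$,
$$m(c)^2\le s^2\|w\|^2+R^2\le t^2\|w\|^2 .$$
Also $\|c-Re\|^2=s^2\|w\|^2+R^2-2sR$. Therefore
$$A_e(c)\le s^2\|w\|^2+R^2-2sR+2\beta t(\|w\|-1).$$
Substitute this into the definition of $f_e$ and use $W\Delta=2sR-qs^2-R^2$ to obtain (d). ∎

### A.2 Proof of Theorem 1

We first record a standard property of weighted centers.

**Lemma 3.** *Let $Z$ be compact, and let $U:Z\to[0,\infty)$ be continuous and not identically zero. Suppose $x$ minimizes $J(x)=\max_{z\in Z}U(z)\|z-x\|$. For each unit vector $v$, some $z$ attaining $J(x)$ satisfies $\langle z-x,v\rangle\ge0$.*

*Proof.* If $J(x)=0$, then $x\in Z$ and we take $z=x$. Otherwise, let $z_\epsilon$ attain $J(x-\epsilon v)$, where $\epsilon>0$. Then
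$$U(z_\epsilon)\|z_\epsilon-x+\epsilon v\|\ge J(x)\ge U(z_\epsilon)\|z_\epsilon-x\|.$$
Hence $U(z_\epsilon)>0$ and $2\langle z_\epsilon-x,v\rangle+\epsilon\ge0$. Any limit point of $z_\epsilon$ as $\epsilon\downarrow0$ has the required properties. ∎

Rescaling scores and designs preserves gains. We may therefore assume $\mu=2(1-q)$, which gives $\mu^2/(2(L-\mu))=q$. In part (ii), we may also assume that $\Delta$ has the value in Lemma 1.

**Step 1: Compare the center with the true optimum.** Objectives in the class that agree with $f$ on $\mathcal M$ have hidden region $K$, by strong concavity. They are uniformly bounded and uniformly Lipschitz on $\overline K$, and they form a closed set under uniform convergence. By the Arzelà–Ascoli theorem, their set $Z$ of maximizers is compact.

Let $x$ be the center of the smallest ball containing $Z$, and put $F=f(x)$. We may assume $x\ne x^*$. Write $\nabla f(x)=-\mu sv$ with $s>0$ and $\|v\|=1$, and set
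$$c=x-sv,\qquad R=\|x^*-x\|,\qquad t=\sqrt{s^2+R^2},\qquad Q=qs^2+R^2 .$$
Inequality (1) becomes
$$F+(1-q)s^2\ge f(p)+(1-q)\|p-c\|^2+q\big\|p-c+\nabla f(p)/\mu\big\|^2 .\tag{3}$$
Taking $p=x^*$ and using $\|x^*-c\|\ge|s-R|$ gives
$$\Delta-F\le2sR-Q.\tag{4}$$

**Step 2: Use a competing optimum.** Lemma 3 with $U\equiv1$ gives $z\in Z$ with $\|z-x\|\ge R$ and $\langle z-x,v\rangle\ge0$. Thus $t':=\|z-c\|\ge t$. Let $\tilde f$ be a consistent objective maximized at $z$.

Put $\nu=(z-c)/t'$, and choose $\rho>0$ with $p=z+\rho\nu\in\partial K$. The functions $f$ and $\tilde f$ vanish at $p$ and have the same gradient there. Let $\gamma=-\langle\nabla f(p),\nu\rangle$. Since $\nabla\tilde f(z)=0$, we have $\mu\rho\le\gamma\le L\rho$. In Steps 2 and 3, define
$$T=\gamma/\mu-\rho\ge0,\qquad \beta=\rho-\gamma/L=(1-q)\rho-qT\ge0 .$$
Then $T+\beta=(1-q)(T+\rho)$.

Apply (1) to $\tilde f$ with base point $p$ and target $z$. Keeping only the $\nu$-component in the last norm gives
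$$\Delta\le\gamma\rho-(1-q)\rho^2-qT^2=(1-q)(T+\rho)^2-T^2=\Lambda(T,\beta).\tag{5}$$
In the same way, (3) gives
$$F+(1-q)s^2\ge(1-q)(t'+\rho)^2+q(t'-T)^2=t'^2+2\beta(t'-T)+\Lambda(T,\beta).$$
The right side is increasing in $t'\ge0$, so we may replace $t'$ by $t$. With $\tau=T-t$, we obtain
$$F\ge Q+B,\qquad B:=\Lambda(T,\beta)-2\beta\tau=\frac{q(t+\tau)^2+2\beta t+2q\beta\tau+\beta^2}{1-q}.\tag{6}$$

**Step 3: Reduce to Definition 1.** Put $\omega=(\Delta-F+Q)/2>0$. By (4), $\omega\le sR$. By (5) and (6),
$$2\omega+B\le\Delta\le2\beta\tau+B .$$
Hence $\omega\le\beta\tau$, and in particular $\beta,\tau>0$.

Decrease $s$ to $\omega/R$ and $\tau$ to $\omega/\beta$, keeping $R$ and $\beta$ fixed and updating $t=\sqrt{s^2+R^2}$. The resulting values of $Q$ and $B$ satisfy $Q'\le Q$ and $0<B'\le B$. Therefore
$$\frac{\Delta-F}{\Delta}\le\frac{2\omega-Q}{2\omega+B}\le\frac{2\omega-Q'}{2\omega+B'}=W(\omega/R,R,\beta).$$
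This proves (i).

**Step 4: The matching impossibility result.** Fix $s\ge R>0$ and $\beta>0$. For $k\le d$, form $k$ disjoint blocks of $n=\lfloor d/k\rfloor$ coordinates. Let $E_k$ consist of the vectors with exactly one entry $k^{-1/2}$ in each block and zeros elsewhere. Apply Lemma 1 to $E_k$, and draw $e$ uniformly from $E_k$. By Lemma 1(b), the candidates of any method are independent of $e$, so we condition on them.

For a unit vector $u$, the variable $\langle u,e\rangle$ is a sum of $k$ independent terms. The $j$th term has absolute value at most $\|u_{(j)}\|/\sqrt k$, where $u_{(j)}$ is the $j$th block of $u$. By Hoeffding's lemma, the centered sum is sub-Gaussian with variance proxy $1/k$. Its mean has absolute value at most $\|\mathbb Ee\|=n^{-1/2}$. Hence any $N$ unit vectors satisfy
$$\mathbb E\max_l|\langle u_l,e\rangle|\le n^{-1/2}+\sqrt{2\ln(2N)/k}.$$
Write $x_l=\|x_l\|u_l$. Then
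$$2s\langle x_l,e\rangle-\|x_l\|^2\le s^2\langle u_l,e\rangle^2\le s^2|\langle u_l,e\rangle| .$$
Lemma 1(d) with $w=e$ yields
$$\mathbb E[\text{gain}]\le1-W+\frac{s^2}{\Delta}\Big(n^{-1/2}+\sqrt{2\ln(2N)/k}\Big).$$
For $k=\lceil\sqrt{d\ln(2N)}\rceil$, the last term tends to zero. Optimizing over $s,R,\beta$ and using (i) proves (ii).

**Step 5: Explicit parameters.** Let $\delta=\kappa^{-1/4}$. Part (iii) is immediate if $\delta>1/2$. Otherwise, take
$$R=1,\qquad s=1/\delta,\qquad\beta=\delta.\tag{7}$$
Then $T=(1+\zeta)/\delta^2$, where $\zeta=\delta\sqrt{1+\delta^2}\le\delta+\delta^3/2$. Thus
$$\begin{aligned}(1-\delta^4)\,\delta\,\Lambda(T,\beta)&=\delta(1+\zeta)^2+2(1+\zeta)+\delta^3\\&\le2+3\delta+2\delta^2+3\delta^3+\delta^4+\delta^5\le2+3\delta+4\delta^2 .\end{aligned}\tag{8}$$
Consequently,
$$W\ge\frac{(1-\delta^4)(2-\delta-\delta^3)}{2+3\delta+4\delta^2}\ge\frac{2-\delta-\delta^2}{2+3\delta+4\delta^2}\ge1-2\delta.\tag{9}$$
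This proves (iii). ∎

### A.3 Proof of Corollary 1

Choose $s\ge R$ and $\beta$ with $W>\varepsilon/\Delta$. After rescaling, apply Lemma 1 to the standard basis $e_1,\dots,e_d$. Let $P$ put mass $\pi/d$ on each $Re_j$ and its remaining mass on $\mathcal M$.

For $i\ne j$, Lemma 1(d) with $w=e_j$ gives $f_{e_j}(Re_i)\le(1-W)\Delta<\Delta-\varepsilon$. Under $f_{e_j}$, therefore, $X=Re_j$ almost surely, and $X'=Re_i$ with probability at least $\pi/d$ for each $i\ne j$.

The law of $h$ does not depend on $j$. For every $h$, at least $d(d-1)/2$ ordered pairs of distinct indices satisfy $h(Re_j)\le h(Re_i)$. Averaging over $j$ gives the bound. ∎

### A.4 Proof of Theorem 2

**Step 1: The rule is rank-only.** At $p\in\partial K$ the gradient is nonzero, and $\nabla f(p)=-\|\nabla f(p)\|\nu_p$, where $\nu_p$ is the outer unit normal. Hence, for $\theta>0$,
$$f(p+\epsilon\theta\nu_p)=-\epsilon\theta\|\nabla f(p)\|+o(\epsilon).$$
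For $p,p'\in\partial K$, the ratio $\|\nabla f(p')\|/\|\nabla f(p)\|$ is thus the supremum of those $\theta>0$ for which $p+\epsilon\theta\nu_p$ ranks above $p'+\epsilon\nu_{p'}$ for all small $\epsilon>0$. Both points lie in $\mathcal M$. The ranking therefore determines $U$ up to a positive factor.

The function $U$ is concave and continuous. Concavity of $f$ gives $U\ge f\ge0$ on $\overline K$. The objective in (2) is positive, continuous and coercive. Its minimizer is unique by strict convexity of the squared norm, and is unchanged when $U$ is rescaled.

**Step 2: Choose an active point.** Write $x=\hat x$, $F=f(x)$ and $G=F/\Delta$. We may assume $G<1/10$, since otherwise the claim holds. Write $\nabla f(x)=-\sigma v$ with $\sigma>0$ and $\|v\|=1$.

By Lemma 3, some $z$ attaining the inner maximum in (2) satisfies $\langle z-x,v\rangle\ge0$. Put $H=U(z)>0$ and $R=\|z-x\|>0$. Maximality gives $HR\ge\Delta\|x^*-x\|$, and concavity gives $\Delta-F\le\sigma\|x^*-x\|$. Thus
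$$\sigma HR\ge\Delta^2(1-G).\tag{10}$$

We also have $H\ge\Delta/5$. To see this, suppose $H<\Delta$, and let $z'$ be the midpoint of $z$ and $x^*$. Then
$$U(z')\ge\frac{H+\Delta}2,\qquad\|z'-x\|\ge\frac{R-\|x^*-x\|}2\ge\frac R2\Big(1-\frac H\Delta\Big).$$
Maximality of $z$ gives $4H/\Delta\ge1-(H/\Delta)^2$, which forces $H/\Delta\ge1/5$.

**Step 3: Compare two quadratic bounds.** Choose $\rho\ge0$ with $p=z+\rho v\in\partial K$. By the definition of $U$, we have $\langle\nabla f(p),z-p\rangle\ge H$, so $\rho>0$. For $\theta\in[0,1]$, let
$$y=p+\theta(z-p)=z+(1-\theta)\rho v .$$
Smoothness at $p$, strong concavity at $x$, and $\langle z-x,v\rangle\ge0$ give
$$\theta H-\frac L2\theta^2\rho^2\le f(y)\le F-(1-\theta)\sigma\rho-\frac\mu2R^2 .$$
If $H\ge L\rho^2$, the choice $\theta=1$ gives $F\ge H/2\ge\Delta/10$, contrary to our assumption. We may therefore take $\theta=H/(L\rho^2)<1$, which yields
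$$F\ge(1-\theta)\sigma\rho+\frac\mu2R^2+\frac{H^2}{2L\rho^2}.\tag{11}$$
The last term equals $\theta H/2$, so $0<\theta\le10G$.

**Step 4: Balance the terms.** Split the first term of (11) into two halves, and apply the arithmetic–geometric mean inequality to the four resulting terms. By (10),
$$G\ge\frac{2\kappa^{-1/4}}{\Delta}\sqrt{(1-\theta)\sigma HR}\ge2\kappa^{-1/4}\sqrt{(1-10G)(1-G)}\ge2\kappa^{-1/4}(1-10G).$$
Rearranging gives $G\ge2/(\kappa^{1/4}+20)$. ∎

### A.5 Proof of Lemma 2

Let $\varphi(x)=\operatorname{dist}(x,\mathcal M)$, $r=\max\varphi$, $r_*=\varphi(x^*)$ and $D=\operatorname{diam}K$. Smoothness and strong concavity at $x^*$ give
$$\Delta\le Lr_*^2/2,\qquad D\le2\sqrt{2\Delta/\mu}\le2\sqrt\kappa\,r_* .$$
Assumption 1 therefore implies
$$\xi\le r_*^2/D,\qquad\xi\le r_*/(2\sqrt\kappa).\tag{12}$$
On $\mathcal X$ we have $\varphi\le\operatorname{dist}(\cdot,S)\le\varphi+\xi$. Hence $\{\varphi>\xi\}\subseteq\hat K\subseteq K$ and $\varphi(a)\ge r-\xi\ge r/2$.

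**Step 1: Gain from thickness.** The function $f$ is nonnegative on the ball of radius $r/2$ around $a$. For any $y$, extend the segment from $y$ through $a$ by a further distance $r/2$. Concavity gives
$$f(a)\ge\frac{r/2}{r/2+\|y-a\|}\,f(y).\tag{13}$$
For $y=x^*$, the extended segment lies in $\overline K$. Hence $f(a)\ge r\Delta/(2D)\ge\operatorname{sep}(f)\Delta/2$.

**Step 2: Gain from steepness.** Let $\theta=r/D$ and $y=a+\theta(x^*-a)\in K$. Let $p\in\partial K$ be nearest to $y$, and put $\nu=(p-y)/\|p-y\|$. The point $p$ minimizes $f$ over the ball of radius $\|p-y\|$ around $y$, so $\nabla f(p)=-\gamma\nu$ for some $\gamma>0$.

Put $\ell(x)=\langle\nu,p-x\rangle$. Concavity gives $f\le\gamma\ell$, and hence $\ell\ge\varphi$ on $K$. Thus $\ell(a)\ge r-\xi$, while $\ell(y)=\varphi(y)\le r$. By (12),
$$\ell(x^*)=\frac{\ell(y)-(1-\theta)\ell(a)}\theta\le r+\frac\xi\theta\le2r .$$
It follows that $\gamma\ge\Delta/(2r)$.

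Let $p'=p-\frac{\Delta}{2Lr}\nu$. Smoothness gives $f(p')\ge\Delta^2/(8Lr^2)$. Moreover,
$$\|p'-a\|\le\|p'-p\|+\|p-y\|+\|y-a\|\le r/4+r+r .$$
Applying (13) to $p'$ yields $f(a)\ge\Delta^2/(44Lr^2)$.

**Step 3: Gain from length.** For $\alpha\in(0,1)$, let $K_\alpha=\alpha x^*+(1-\alpha)K$. On this set, $f\ge\alpha\Delta$ and $\varphi>\alpha r_*$. By (12), $K_\alpha\subseteq\hat K$ whenever $\alpha\ge1/(2\sqrt\kappa)$.

In particular, $\operatorname{diam}\hat K\ge D/2$, so strong concavity gives $f(b)\ge\mu D^2/32$. Use the bound from Step 1 twice, and each of the other two bounds once:
$$\frac{f(a)^3f(b)}{\Delta^4}\ge\frac{r^2}{4D^2}\cdot\frac\Delta{44Lr^2}\cdot\frac{\mu D^2}{32\Delta}=\frac1{5632\,\kappa}.$$
Since $5632<9^4$, we obtain $f(a)+f(b)\ge\kappa^{-1/4}\Delta/9$.

**Step 4: Gain from several candidates.** Let $\lambda=\min\{1,\ln(2N)/d\}$ and $\alpha=1-(2N)^{-1/d}\ge0.63\lambda$.

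If $\alpha<1/(2\sqrt\kappa)$, then $\lambda\le\kappa^{-1/4}$, and Step 3 gives $f(a)+f(b)\ge\lambda\Delta/9$. Otherwise, each $u_l$ lies in $K_\alpha$ with probability at least $(1-\alpha)^d=1/(2N)$, so
$$\mathbb E\max_lf(u_l)\ge\big(1-\exp(-1/2)\big)\alpha\Delta\ge\lambda\Delta/9 .$$
The values $f(a)$, $f(b)$ and $f(u_l)$ are nonnegative. Combining the four steps with concavity gives
$$\mathbb E\max_lf(x_l)\ge\frac13\Big(f(a)+f(b)+\mathbb E\max_lf(u_l)\Big)\ge\frac{\psi(\operatorname{sep}(f))\,\Delta}{27}.\qquad∎$$

### A.6 Proof of Theorem 3

The lower bound follows from Lemma 2 with $\mathcal X=\overline K$, $S=\mathcal M$ and $\xi=0$. For the upper bound, let
$$\delta=\max\{\kappa^{-1/4},2\eta\},\qquad k=2\lceil\log_2N\rceil+4\le9\ln(2N).$$
If $\delta>1/10$ or $k>d$, then $300\psi(\eta)\ge1$ and there is nothing to prove.

Otherwise, apply Lemma 1 with condition number $\delta^{-4}\le\kappa$, the parameters (7), and the set $E_k$ from Appendix A.2. Now $q=\delta^4$. By (8), (9) and $\Delta>2sR$,
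$$2/\delta\le\Delta\le2.35/\delta,\qquad1-W\le2\delta .$$

**Step 1: Locate the hidden region.** For a unit vector $\nu$, let $\chi=\max_{e\in E_k}\langle e,\nu\rangle\le1$ and take $c=-T\nu$. Then $m(c)^2=T^2+2T\chi+1$ and $m(c)\le T+1$. Also $\|x-c\|^2\ge T^2+2T\langle x,\nu\rangle$. Hence
$$f_0(x)\le\big(\Delta+qT^2+1+2\delta+2qT\big)-2(1-q)T\big(\langle x,\nu\rangle-\chi\big).$$
Since $\delta^{-2}\le T\le1.11\,\delta^{-2}$, the first bracket is at most $3/\delta$, and $2(1-q)T\ge3/(2\delta^2)$.

Thus every $x\in K$ satisfies $\langle x,\nu\rangle\le\chi+2\delta$ for all unit $\nu$. Equivalently, $x$ is within distance $2\delta$ of $\operatorname{conv}E_k$. It follows that $\operatorname{diam}K\le\sqrt2+4\delta<2$. Lemma 1(c) then gives $\operatorname{sep}(f_e)\ge\delta/2\ge\eta$, so $f_e\in\mathcal F^d_{\kappa,\eta}$.

**Step 2: Bound one candidate.** Draw $e$ uniformly from $E_k$, and let $I_j$ be its nonzero coordinate in block $j$. Condition on the candidates, which are independent of $e$. Candidates outside $K$ contribute no gain.

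For a candidate $x\in K$, fix $u\in\operatorname{conv}E_k$ with $\|x-u\|\le2\delta$. Each block of $\sqrt k\,u$ is a probability vector. The variables $Y_j=\sqrt k\,u_{I_j}$ are therefore independent and nonnegative, with mean $1/n$, where $n=\lfloor d/k\rfloor$.

Let $Y$ be the $(k/2)$th smallest of these variables. Let $w$ equal $2/\sqrt k$ at the coordinates $I_j$ belonging to the $k/2$ smallest $Y_j$, and zero elsewhere. Then
$$\langle w,e\rangle=1,\qquad\|w\|^2=2,\qquad\langle x,w\rangle\le Y+3\delta .$$
We also have $qs^2+2\beta t(\sqrt2-1)\le1$. Lemma 1(d) gives
$$\frac{f_e(x)}\Delta\le2\delta+\frac{1+2(Y+3\delta)/\delta}\Delta\le6\delta+Y .$$

**Step 3: Bound all candidates.** If $Y>\lambda/n$, at least $k/2$ of the $Y_j$ exceed $\lambda/n$. By Markov's inequality and independence, this has probability at most $2^k\lambda^{-k/2}$.

Let $Y_{\max}$ be the largest $Y$ over the candidates in $K$, or zero if there are none. Since $N\le2^{k/2}$ and $k\ge4$, a union bound gives
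$$\Pr\{Y_{\max}>\lambda/n\}\le(8/\lambda)^{k/2}\le(8/\lambda)^2\qquad(\lambda\ge8).$$
Integrating yields $\mathbb EY_{\max}\le16/n\le32k/d$. Averaged over $e$, the expected gain of any method is therefore at most
$$6\delta+32k/d\le12\psi(\eta)+288\psi(\eta)=300\,\psi(\eta).\qquad∎$$
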